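\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[margin=1.0in]{geometry}

\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mylem}{Lemma}

\def\bR{{\mathbb{R}}}
\def\bE{{\mathbb{E}}}
\def\eps{\varepsilon}
\def\btheta{{\boldsymbol\theta}}
\def\calB{{\cal B}}
\def\calE{{\cal E}}
\def\calG{{\cal G}}
\def\calH{{\cal H}}
\def\calI{{\cal I}}
\def\calL{{\cal L}}
\def\calM{{\cal M}}
\def\calP{{\cal P}}
\def\calT{{\cal T}}
\def\calW{{\cal W}}
\def\cov{\operatorname{cov}}
\def\var{\operatorname{var}}
\newcommand{\lr}[1]{\|#1\|_{\rm lr}}

\title{Sharp efficiency bounds for moments based estimation of Heston SDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Azencott, Ren and Timofeyev estimate the Heston volatility SDE from first and second order moments of realized volatilities. We determine how much precision can be gained by using polynomial moments of degree up to $d$, with any finite set of time lags. We assume that the Feller ratio $a=2\kappa\theta/\gamma^2$ exceeds $1$ and that the averaging windows shrink fast enough. Under dense sub-sampling, which includes the scheme of these authors, we compute the best asymptotic covariance in closed form for every $d\ge2$.

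We then fix the sub-sampling step and the number $J>2a$ of returns per window. For large $d$, the Fisher information missed by all moments of degree up to $d$ has exact order $d^{-a}$ if $d\le J$, and $[J\log^2(ed/J)]^{-a}$ if $d\ge J$. For fixed $J$, it is asymptotic to an explicit matrix of rank one times $(\log d)^{-2a}$. In that case, estimating $a$ with an asymptotic variance within $\tau$ of the Cram\'er--Rao bound requires a degree exponential in $\tau^{-1/(2a)}$.
\end{abstract}

\section{Introduction}

The method of moments is a standard way to fit stochastic differential equations (SDEs) whose state is not observed. For the Heston SDEs \cite{Heston}, the hidden state is the squared volatility $V_t$. Its usual proxy is the realized volatility $Y_t^\eps$, computed from $J$ returns in a window of length $\eps$. Azencott, Ren and Timofeyev \cite{ART} estimate the three volatility parameters from the empirical mean, the variance and one lagged covariance of the $Y^\eps_{k\Delta}$. They study the choice of $J$ and $\Delta$, select the lag numerically, and show how to compute expectations of polynomials of any degree in any number of lagged volatilities. It is then natural to ask how far their estimators can be improved by using these further moments, and how the answer depends on $J$.

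The qualitative theory is well understood. Hansen \cite{Hansen} describes the best covariance in a family of moment estimators by a Hilbert space projection. Carrasco and Florens \cite{CF} show that full efficiency amounts to the moments spanning the score. Particular moment estimators have been analyzed or compared numerically, for square root diffusions in \cite{OR,Zhou} and for hidden volatilities in \cite{BZ,DV}. Closest to our question, Gallant and Tauchen \cite{GT} compute the efficiency of polynomial moments on a suite of test distributions. Balanov, Bendory and Edidin \cite{BBE} prove that moments are efficient to leading order in Gaussian latent variable models at low signal-to-noise ratio. We know of no earlier result giving the speed at which polynomial moments approach efficiency in a stochastic volatility model.

We obtain this speed in two regimes, assuming $a=2\kappa\theta/\gamma^2>1$ and letting $\eps\to0$ fast enough. In the \emph{dense} regime of \cite{ART}, where $\Delta\to0$ and $J\to\infty$, Theorem \ref{dense} gives the optimal covariance for each degree. For the parameters simulated in \cite{ART}, their estimator of $\kappa$ has efficiency $32\%$ relative to maximum likelihood on true volatilities. No estimator based on second order moments can exceed $63\%$.

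Our main result, Theorem \ref{main}, concerns the \emph{sparse} regime, where $\Delta$ and $J>2a$ are fixed and the data converge to a hidden Markov chain. Let $\calI$ be the Fisher information per observation of this chain, and $\calI_d$ the information carried by all moments of degree up to $d$. Then
\[
\lim_{d\to\infty}(\log d)^{2a}\,(\calI-\calI_d)
=\frac{\pi^{2a}\,\Gamma(a)\,\Gamma(J/2-a)}{a\,\Gamma(J/2)}\;\nabla a\,\nabla a^\top .
\]
We also find the order of $\calI-\calI_d$ uniformly in $J>2a$. It changes from polynomial to logarithmic when $d$ passes $J$.

The reason is that the score has a logarithmic singularity at \emph{small} volatilities, while the ability of polynomials to resolve it is governed by the tail at \emph{large} volatilities. The square root of $V_t$ has a Gaussian tail, but the square root of a realized volatility has an exponential tail. Polynomial approximation for the weight $e^{-|x|}$ is known to be logarithmically slow; see Lubinsky \cite{Lub} and Bizeul and Klartag \cite{BK}. From \cite{BK} we borrow the use of the Meixner--Pollaczek generating function. Those papers bound the error over smoothness classes, for one variable or for product measures. Here we need the exact error for one specific function of infinitely many dependent variables.

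Section \ref{model} recalls the model and section \ref{estim} defines the estimators. The dense regime is treated in section \ref{secdense}. For the sparse regime, we compute the score in section \ref{secscore}, approximate its singular part in section \ref{seclog}, and prove Theorem \ref{main} in section \ref{secmain}. Section \ref{secchoice} discusses the joint choice of $d$ and $J$, and section \ref{conc} concludes.

\section{The Heston model and realized volatilities}\label{model}

\subsection{The joint SDEs}
The return $R_t$ and the squared volatility $V_t$ solve
\[
dR_t=\mu\,dt+\sqrt{V_t}\,dZ_t,\qquad
dV_t=\kappa(\theta-V_t)\,dt+\gamma\sqrt{V_t}\,dB_t ,
\]
where the Brownian motions $Z,B$ have any correlation $\rho\in(-1,1)$. Let $\calG_t$ be the underlying filtration. Gradients $\nabla$ are taken in $\btheta=(\kappa,\theta,\gamma)$. Throughout the paper,
\[
a=2\kappa\theta/\gamma^2>1,\qquad \Lambda=2\kappa/\gamma^2,\qquad (a)_n=a(a+1)\cdots(a+n-1),
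\]
and $(V_t)_{t\in\bR}$ is stationary. Thus $V_t$ has the Gamma law with shape $a$ and rate $\Lambda$.

We use the following classical facts. One has $\|V_t-V_s\|_q\le C_q|t-s|^{1/2}$ for all $q$. The process $V$ is reversible. Its generator $\calL$ has eigenvalues $-n\kappa$, and the Laguerre polynomials $L_n^{(a-1)}(\Lambda v)$ form an orthogonal basis of eigenfunctions. Hence the transition operators, forward or backward in time, map polynomials to polynomials without raising the degree. Moreover
\begin{equation}\label{mix}
|\cov(F,G)|\le e^{-\kappa u}\|F\|_2\|G\|_2
\end{equation}
if $F$ is $\calG_s$-measurable and $G$ depends only on $V$ and the increments of $R$ after time $s+u$.

\subsection{Realized volatilities}
With $t_n=t-\eps+n\eps/J$, set
\[
Y_t^\eps=\frac1\eps\sum_{n=1}^J(R_{t_n}-R_{t_{n-1}})^2,\qquad
\xi_t^\eps=\frac1\eps\sum_{n=1}^J(Z_{t_n}-Z_{t_{n-1}})^2 .
\]
For $\Delta>0$, define the \emph{limit sequence}
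\begin{equation}\label{W}
W_k=V_{k\Delta}\,\xi_k,\qquad k\in\mathbb Z,
\end{equation}
where the $\xi_k$ are i.i.d.\ with law $\chi^2_J/J$ and are independent of $V$.

\begin{mylem}\label{couple}
Let $q\ge2$ and $\eps\le1$. Then $\|Y_t^\eps-V_t\|_q\le C_q(\eps^{1/2}+J^{-1/2})$. For fixed $\Delta\ge\eps$, there is a copy of $(W_k)_{k\ge1}$ such that $\sup_k\|Y^\eps_{k\Delta}-W_k\|_q\le C_{q,\Delta}\,\eps^{1/2}$.
\end{mylem}

\begin{proof}
Put $v=V_{t-\eps}$ and write $R_{t_n}-R_{t_{n-1}}=\sqrt v\,(Z_{t_n}-Z_{t_{n-1}})+r_n$. Both $(\sqrt{V_s}-\sqrt v)^2$ and $\sqrt v\,|\sqrt{V_s}-\sqrt v|$ are at most $|V_s-v|$. The Burkholder--Davis--Gundy inequality therefore gives $\|r_n\|_{2q}^2\le C\eps^{3/2}/J$ and $\|\sqrt v\,r_n\|_{2q}\le C\eps/\sqrt J$. Summing over $n$ yields
\[
\|Y^\eps_t-V_t\,\xi^\eps_t\|_q\le C_q\,\eps^{1/2}.
\]
Since $\|\xi_t^\eps-1\|_{2q}\le C_qJ^{-1/2}$, the first claim follows.

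Construct $B'$ from $B$ by replacing its increments inside the windows $[k\Delta-\eps,k\Delta]$, $k\ge1$, by those of an independent Brownian motion. Let $V'$ solve the volatility SDE driven by $B'$, with $V'_0=V_0$. Then $V'$ is independent of the $\xi^\eps_{k\Delta}$, so $V'_{k\Delta}\xi^\eps_{k\Delta}$ is a copy of $W_k$. The process $\sqrt V$ has constant diffusion coefficient, and its drift $(\kappa\theta/2-\gamma^2/8)/x-\kappa x/2$ has derivative at most $-\kappa/2$. So for $U=\sqrt V-\sqrt{V'}$ and even $q$, It\^o's formula gives
\[
\frac{d}{dt}\bE U_t^q\le-\frac{q\kappa}2\,\bE U_t^q+C_q\,1_{\{t\text{ lies in a window}\}}\,\bE U_t^{q-2}.
\]
By induction $\sup_t\bE U_t^q\le C_{q,\Delta}\,\eps^{q/2}$, which proves the second claim.
\end{proof}

\section{Moments based estimators of degree $d$}\label{estim}

Let $\eps\to0$ and $T=N\Delta\to\infty$. We consider two regimes:
\begin{align*}
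&\text{\emph{dense sub-sampling:}} && \eps\le\Delta\to0,\quad T(\eps+1/J)^2\to0;\\
&\text{\emph{sparse sub-sampling:}} && \Delta\text{ and }J\text{ fixed},\quad N\eps\to0 .
\end{align*}
The scheme $\Delta\sim\eps^{1/2}$, $N\sim\eps^{-3/2}$ of \cite{ART} is dense, both for $J\sim\eps^{-2}$ and for $J\sim\eps^{-1}$.

Fix lags $0=u_0<\dots<u_p$, which must be multiples of $\Delta$ in the sparse regime. Fix a finite vector $h$ of polynomials of total degree at most $d$. Set
\[
\hat h=\frac1N\sum_{k=1}^N h\big(Y^\eps_{k\Delta+u_0},\dots,Y^\eps_{k\Delta+u_p}\big).
\]
Let $H=h(V_{u_0},\dots,V_{u_p})$ in the dense regime, and $H=h(W_{u_0/\Delta},\dots,W_{u_p/\Delta})$ in the sparse regime. A \emph{moment estimator of degree $d$} is $\hat\btheta=\Phi(\hat h)$, where $\Phi$ is $C^1$ near $\bE_\btheta H$ and $\Phi(\bE_{\btheta'}H)=\btheta'$ for all $\btheta'$ near the true $\btheta$. This covers the locally identified generalized method of moments with any weight matrix. The \emph{influence polynomial} of $\hat\btheta$ is $\psi=D\Phi(\bE H)\,H$. With its coefficients held fixed, it verifies
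\begin{equation}\label{infl}
\nabla\,\bE_\btheta\psi=\mathrm{Id}.
\end{equation}

The \emph{basic estimator} $\tilde\btheta$ has degree $2$ and inverts the relations $\bE V_0=\theta$, $\var V_0=\theta^2/a$ and $\cov(V_0,V_u)=e^{-\kappa u}\theta^2/a$. In the dense regime it is the estimator of \cite{ART}, with the lag $u$ not rounded. In the sparse regime we take $u=\Delta$ and use $\bE W_0^2=(1+2/J)\bE V_0^2$.

Write $f^{(t)}$ for the shift of a random variable $f$ by time $t$, or by $t$ steps in the sparse regime.

\begin{mypro}\label{clt}
In the dense regime, $\sqrt T(\hat\btheta-\btheta)$ converges in law to a centered Gaussian vector with covariance $\Sigma=\int_\bR\cov(\psi,\psi^{(t)})\,dt$. In the sparse regime, the same holds for $\sqrt N(\hat\btheta-\btheta)$, with $\Sigma=\sum_{k\in\mathbb Z}\cov(\psi,\psi^{(k)})$. For $d\ge2$, every polynomial vector $\psi$ of degree at most $d$ verifying \eqref{infl} is the influence polynomial of a moment estimator of degree $d$.
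\end{mypro}

\begin{proof}
A stationary square integrable sequence whose maximal correlations decay exponentially obeys the central limit theorem \cite{Ibr}. By \eqref{mix}, this applies to time averages of the shifts of $H$. By the delta method, it suffices to compare these averages with $\hat h$. In the sparse regime, Lemma \ref{couple} bounds the difference by $O(\sqrt\eps)=o(N^{-1/2})$.

In the dense regime, we first show that $\bE\hat h-\bE H=O(\eps+1/J)$. By Taylor's formula and Lemma \ref{couple}, only the terms $\bE[(Y^\eps_s-V_s)\,\partial_ih]$ with $s=u_i$ need attention. Conditioning on $\calG_s$ replaces $\partial_ih$ by a polynomial in $V_{u_0},\dots,V_{u_i}$. Replacing $V_s$ by $V_{s-\eps}$ in this polynomial costs $O(\sqrt\eps(\sqrt\eps+J^{-1/2}))$. What remains is $O(\eps)$, because
\[
\bE[Y_s^\eps-V_s\,|\,\calG_{s-\eps}]=\frac{\mu^2\eps}{J}+\frac1\eps\int_{s-\eps}^s\bE[V_t-V_s\,|\,\calG_{s-\eps}]\,dt=O\big(\eps(1+V_{s-\eps})\big).
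\]
Next, $\hat h-T^{-1}\int_0^TH^{(t)}dt$ is an average over $t\in[0,T]$ of variables which tend to $0$ uniformly in $L^2$. Each depends only on a bounded time interval around $t$. By \eqref{mix} the variance of this average is $o(1/T)$, and its squared mean is $o(1/T)$ as well.

For the last claim, let $\hat\psi$ be the empirical moment associated with $\psi$, and take $\hat\btheta=\tilde\btheta+\hat\psi-\bE_{\tilde\btheta}\psi$.
\end{proof}

\noindent\textbf{Remark.} The limit laws are unchanged if $V_0=y>0$ is fixed, as in \cite{ART}. Indeed, such a solution meets an independent stationary one in finite time. If both are driven by the same noises afterwards, their empirical moments differ by $O_P(1/T)$.

\section{Optimal covariance under dense sub-sampling}\label{secdense}

\begin{mytho}\label{dense}
Let $a>1$, $d\ge2$ and $\delta_d=d!/(a)_d$. In the dense regime, every moment estimator of degree $d$ has asymptotic covariance
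\[
\Sigma\succeq\Sigma_d=\begin{pmatrix}
2\kappa\,\dfrac{1-\delta_d}{1-a\delta_d}&-\gamma^2/\kappa&0\\[2mm]
-\gamma^2/\kappa&\gamma^2\theta/\kappa^2&0\\0&0&0\end{pmatrix}.
\]
For each $\btheta$, the matrix $\Sigma_d$ is a limit of such covariances.
\end{mytho}

\begin{proof}
The martingale $\bE[\psi|\calG_s]$ is a polynomial of degree at most $d$ in $V_s$ and the $V_{u_i}$ with $u_i<s$. Let $q_s$ be its partial derivative in $V_s$. Then $q_s=0$ for $s>u_p$, and the coefficients of $q_s$ decay exponentially as $s\to-\infty$. It\^o's formula gives $\psi-\bE\psi=\int q_s\gamma\sqrt{V_s}\,dB_s$. By stationarity,
\[
\Sigma=\gamma^2\,\bE[V_0QQ^\top],\qquad Q=\int_\bR q_s^{(-s)}\,ds .
\]
Apply It\^o's formula to the same polynomials when the parameter is $\btheta'=(\kappa',\theta',\gamma)$. This yields
\[
\bE_{\btheta'}\psi-\bE_\btheta\psi=\bE_{\btheta'}\big[Q\,\big(\kappa'(\theta'-V_0)-\kappa(\theta-V_0)\big)\big].
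\]
So the first two columns of \eqref{infl} are equivalent to
\begin{equation}\label{constr}
\bE[(\theta-V_0)Q]=(1,0,0)^\top,\qquad \kappa\,\bE Q=(0,1,0)^\top .
\end{equation}
Now $Q$ is an integral of polynomials of degree at most $d-1$ in past volatilities. By reversibility, $\bE[Q|V_0]$ is a polynomial in $V_0$ of degree at most $d-1$.

For the inner product $\bE[V_0fg]$, the polynomials $L_n^{(a)}(\Lambda V_0)$ are orthogonal, with squared norms $\theta(a+1)_n/n!$. They have expectation $1$, since $L_n^{(a)}=\sum_{k\le n}L_k^{(a-1)}$. Put
\[
g=\sum_{n=1}^{d-1}\frac{n!}{(a+1)_n}L_n^{(a)}(\Lambda V_0),\qquad
S=\sum_{n=1}^{d-1}\frac{n!}{(a+1)_n}=\frac{1-a\delta_d}{a-1}.
\]
The last sum telescopes because $\delta_n-\delta_{n+1}=\frac{a-1}{a}\frac{n!}{(a+1)_n}$. Then $\bE[V_0g^2]=\theta S$, and $\bE[V_0gf]=\bE[(\theta-V_0)f]$ for every polynomial $f(V_0)$ of degree at most $d-1$. By \eqref{constr}, the projection of $Q$ on the span of $1$ and $g$ is
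\[
Q^*=\Big(-\frac1\theta+\frac{g}{\theta S},\ \frac1\kappa,\ 0\Big)^\top .
\]
Hence $\Sigma\succeq\gamma^2\bE[V_0Q^*Q^{*\top}]=\Sigma_d$.

To approach the bound we use moments of generator type, as in \cite{HS}. Let $P_1,P_2$ be primitives of the polynomials $Q^*_1,Q_2^*$, and set
\[
H_u=\big(-\calL P_1(V_0),\ -\calL P_2(V_0),\ (V_u-V_0)^2/u-\gamma^2V_0\big)^\top .
\]
For the first two components, the variable $Q$ equals $Q_1^*$ and $Q_2^*$. The third component is bounded in $L^2$ as $u\to0$, and its conditional mean given $\calG_0$ is $O(u)$. By \eqref{mix} its long run variance is $O(u)$. So the long run covariance of $H_u$ tends to $\Sigma_d$. The matrix $A_u=\nabla\bE H_u$ tends to a matrix $A$ whose first two columns are those of the identity, with $A_{33}=2\gamma\theta$. Thus $\psi=A_u^{-1}H_u$ verifies \eqref{infl}, and its covariance tends to $A^{-1}\Sigma_d(A^{-1})^\top=\Sigma_d$.
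\end{proof}

\noindent\textbf{Remarks.} The maximum likelihood estimator of $\kappa$ from the true volatility path has asymptotic variance $2\kappa$ \cite{Over}. The best relative efficiency at degree $d$ is therefore $(1-a\delta_d)/(1-\delta_d)$. Its distance to $1$ is equivalent to $(a-1)\Gamma(a)d^{1-a}$.

For the basic estimator of $\kappa$, one has $Q=-(u\var V_0)^{-1}\int_0^ue^{\kappa s}(V_{-s}-\theta)\,ds$. By reversibility the integrand is a martingale in $s$, and the asymptotic variance is
\[
2\kappa\Big(1+\frac2a\Big)+4\kappa^2\int_0^u\Big(1-\frac su\Big)^2\Big(e^{2\kappa s}+\frac{e^{\kappa s}}a\Big)ds .
\]
For the values $\kappa=1.7$, $a=3.4$, $u=0.6$ used in \cite{ART}, this gives efficiency $0.32$. The optimal efficiencies for $d=2,3,4$ are $0.63$, $0.81$ and $0.88$.

\section{Fisher information under sparse sub-sampling}\label{secscore}

From now on $\Delta$ is fixed, $J$ is an integer larger than $2a$, and $V_k$ stands for $V_{k\Delta}$. Unless $J$ is said to be fixed, \emph{positive constants $c,C$ depend only on $\btheta$ and $\Delta$}. Since $\bE\xi_0^{-t}=(J/2)^t\,\Gamma(J/2-t)/\Gamma(J/2)$, there is $\eta_0\in(0,1]$ such that
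\begin{equation}\label{negmom}
1\le\bE\xi_0^{-a}\le\bE\xi_0^{-a-\eta_0}\le C\qquad\text{for all }J>2a.
\end{equation}
Also $P(1/2\le\xi_0\le2)\ge c$. Define the \emph{effective degree} $D$ by
\begin{equation}\label{D}
b_0=\sqrt{\min(d,J)},\qquad
D=b_0^2\log^2(ed/b_0^2)=\begin{cases}d&\text{if }d\le J,\\ J\log^2(ed/J)&\text{if }d\ge J.\end{cases}
\end{equation}
Then $b_0^2\le D\le2d$ and $\log d\le3\sqrt D$. In particular $D\to\infty$ as $d\to\infty$, uniformly in $J$.

\subsection{Poisson representation of the transition density}
Put $\nu=e^{-\kappa\Delta}$, $\lambda=\Lambda/(1-\nu)$ and $\beta=\lambda(1+\nu)$. The non-central $\chi^2$ transition law of $V$ is a Poisson mixture of Gamma laws (see \cite{GJ}). We can thus insert integers $M_k$ so that $\dots,V_k,M_k,V_{k+1},\dots$ is a Markov chain. Given $V_k$, the variable $M_k$ is Poisson with mean $\lambda\nu V_k$. Given $M_k$, the variable $V_{k+1}$ is Gamma with shape $a+M_k$ and rate $\lambda$. The joint density of $(M_0,\dots,M_K,\log V_1,\dots,\log V_K)$ is
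\begin{equation}\label{joint}
(1-\nu)^a\,\frac{(\lambda\nu v_1)^{m_0}}{m_0!}\,\frac{(\lambda\nu v_K)^{m_K}}{m_K!}\,
\prod_{k=1}^K\frac{(\lambda v_k)^ae^{-\beta v_k}}{\Gamma(a)}\,
\prod_{k=1}^{K-1}\frac{(\lambda^2\nu v_kv_{k+1})^{m_k}}{m_k!\,(a)_{m_k}} .
\end{equation}
In particular, given $V_k$, the variables $M_{k-1}$ and $M_k$ are independent Poisson with mean $\lambda\nu V_k$.

We also attach to each $V_k$ a conditionally independent Poisson variable $M_k^*$ with mean $V_k$. Set
\[
n_k=M_{k-1}+M_k+M_k^*,\qquad G=\sum_{k=1}^K(n_k+V_k).
\]
Let $p_K$ be the density of $(\log V_1,\dots,\log V_K)$. For some $c_1>0$,
\begin{equation}\label{dens}
p_K\ge c^K\prod_kv_k^ae^{-\beta v_k},\qquad
p_K\;\bE[e^{c_1G}\,|\,V_1=v_1,\dots,V_K=v_K]\le C^K\prod_kv_k^ae^{-c_1v_k}.
\end{equation}
The first bound is the term $m=0$ of \eqref{joint}. For the second, sum \eqref{joint} using $\sum_mz^{2m}/(m!\,(a)_m)\le e^{2z}$ and $2\sqrt{v_kv_{k+1}}\le v_k+v_{k+1}$. The coefficient of $\sum v_k$ in the exponent is then at most $-\beta+2e^{c_1}\lambda\sqrt\nu+e^{c_1}-1+c_1$. This is below $-c_1$ for small $c_1$, because $\beta>2\lambda\sqrt\nu$. Integrating gives $\bE e^{c_1G}\le C^K$.

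\subsection{Forgetting of distant observations}
The next proof adapts the exchange argument of van den Berg \cite{vdB}.

\begin{mylem}\label{forget}
Let $F$ be a function of $(M_0,M_0^*,\xi_0)$. Set $\phi=\bE[F\,|\,W_k,\,k\in\mathbb Z]$ and $\phi_m=\bE[F\,|\,W_k,\,|k|\le m]$. Then $\|\phi-\phi_m\|_2\le C\|F\|_4\,e^{-cm}$.
\end{mylem}

\begin{proof}
Let $\calW=\sigma(W_k,|k|\le m)$ and $U=\bE[F|\calW,M_{-m-1},M_m]-\phi_m$. By the Markov property, $\phi-\phi_m$ is a conditional expectation of $U$, so it suffices to bound $\|U\|_2$. Take a copy of the hidden variables, marked by primes, which is conditionally independent of the original given $\calW$. Then
\[
2\|U\|_2^2=\bE[(F-F')(U-U')].
\]
Let $E$ be the event that $M_l=M'_l$ for some $l\in[-m-1,-1]$ and also for some $l\in[0,m]$. On $E$, exchange the two copies between the two outermost such indices. By the Markov property this preserves the joint law. It changes the sign of $F-F'$ and leaves $U-U'$ unchanged. So $E$ contributes nothing, and H\"older's inequality gives $\|U\|_2\le2\|F\|_4P(E^c)^{1/4}$.

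Given $\calW$ and both volatility sequences, the $M_l,M_l'$ with $0\le l<m$ are independent. By \eqref{joint}, $M_l=M'_l=0$ has conditional probability at least $\exp(-\lambda(V_l+V_{l+1}+V'_l+V'_{l+1}))$. Since $\bE e^{c_1G}\le C^K$, one has $\sum_{l=0}^m(V_l+V_l')\le Cm$ outside an event of probability $Ce^{-cm}$. By Jensen's inequality, these $m$ conditional probabilities then have sum at least $cm$. So the copies fail to meet on the right with probability at most $Ce^{-cm}$. The left side is identical.
\end{proof}

\subsection{The score and its polynomial projections}
For functions of the sequence $(W_k)$, define the long run inner product
\[
\langle f,g\rangle=\lim_{N\to\infty}\frac1N\cov\Big(\sum_{k=1}^Nf^{(k)},\sum_{k=1}^Ng^{(k)}\Big),\qquad \lr f^2=\langle f,f\rangle .
\]
If $f$ depends on $K$ consecutive $W_k$, the limit exists by \eqref{mix}, and for all $N$,
\begin{equation}\label{local}
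\var\Big(\sum_{k=1}^Nf^{(k)}\Big)\le CNK\|f\|_2^2 .
\end{equation}
We work in the Hilbert space obtained by completing these local functions. Let $\calP_d$ be the closure of the polynomials of total degree at most $d$ in finitely many $W_k$.

From now on, $\phi$ and $\phi_m$ are those of Lemma \ref{forget} for the vector
\begin{equation}\label{F}
F=\nabla\big[a\log\lambda+M_0\log(\lambda^2\nu)-\log\Gamma(a+M_0)-\beta M_0^*-a\log\xi_0\big].
\end{equation}
Note that $\bE e^{c|F|}\le C$. Applying \eqref{local} to each $\phi_{m+1}-\phi_m$ shows that the limits above also exist for $\phi$, and that
\begin{equation}\label{philr}
\lr\phi\le C,\qquad \lr{\phi-\phi_m}\le Ce^{-cm}.
\end{equation}
Define
\begin{equation}\label{score}
s=\nabla a\,\log W_0+\phi ,
\end{equation}
and let $s_d$ be the projection of $s$ on $\calP_d$, taken componentwise.

\begin{mypro}\label{info}
The Fisher information of $(W_1,\dots,W_N)$, divided by $N$, tends to $\calI=\langle s,s^\top\rangle$. For $d\ge2$, put $\calI_d=\langle s_d,s_d^\top\rangle$. Then $c\,\mathrm{Id}\preceq\calI_d\preceq\calI\preceq C\,\mathrm{Id}$. In the sparse regime, every moment estimator of degree $d$ verifies $\Sigma\succeq\calI_d^{-1}$, and $\calI_d^{-1}$ is a limit of such covariances.
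\end{mypro}

\begin{proof}
By Fisher's identity \cite{CMR}, the score $S_N$ of $(W_1,\dots,W_N)$ is the conditional expectation of the score of \eqref{joint} with $K=N$. In that conditional expectation we may replace $V_k$ by $M_k^*$ in the linear terms, and $\log V_k$ by $\log W_k-\log\xi_k$. Hence
\[
S_N=\sum_{k=1}^N\Big(\nabla a\,\log W_k+\bE[F^{(k)}|W_1,\dots,W_N]\Big)+O_{L^2}(1)=\sum_{k=1}^Ns^{(k)}+O_{L^2}(1).
\]
The second equality holds because Lemma \ref{forget} bounds the $k$-th error by $Ce^{-c\min(k-1,N-k)}$. This proves the first claim.

For a polynomial $f$ in $W_0,\dots,W_p$, we have $(N-p)\nabla\bE f=\cov(\sum_{k=1}^{N-p}f^{(k)},S_N)$, and so $\nabla\bE f=\langle f,s\rangle$. Thus \eqref{infl} reads $\langle\psi,s_d^\top\rangle=\mathrm{Id}$. It follows that $\calI_d$ is invertible and that $\psi-\calI_d^{-1}s_d$ is orthogonal to $s_d$. Hence $\Sigma\succeq\calI_d^{-1}$. Conversely, if polynomial vectors $f$ tend to $s_d$, then $\psi=\langle f,s^\top\rangle^{-1}f$ verifies \eqref{infl} and tends to $\calI_d^{-1}s_d$.

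Finally $\calI\preceq C\,\mathrm{Id}$ by \eqref{local} and \eqref{philr}. The covariance of the basic estimator is bounded uniformly in $J$, which gives $\calI_d\succeq c\,\mathrm{Id}$.
\end{proof}

The second term of \eqref{score} will turn out to be easier to approximate than the first.

\begin{mypro}\label{regular}
There is $\eta>0$ such that $\inf_{f\in\calP_d}\lr{\phi-f}\le CD^{-a/2-\eta}$, componentwise, for all $d\ge2$ and $J>2a$.
\end{mypro}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Polynomial approximation of the logarithm}\label{seclog}

We now evaluate
\[
\ell(d,J)=\inf_{f\in\calP_d}\lr{\log W_0-f}^2\qquad\text{and}\qquad
\ell^0(d,J)=\inf_{\deg P\le d}\|\log W_0-P(W_0)\|_2^2 .
\]
Put $X_k=\sqrt{\Lambda W_k}$. Then $\ell^0$ is the squared distance from $\log x^2$ to the even polynomials of degree at most $2d$, for the density of $X_0$. This density is
\begin{equation}\label{f}
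w_J(x)=\frac{2x^{2a-1}}{\Gamma(a)}\,\bE\big[\xi_0^{-a}e^{-x^2/\xi_0}\big]\le c_Jx^{2a-1},\qquad c_J=\frac{2\,\bE\xi_0^{-a}}{\Gamma(a)} .
\end{equation}
We shall use the bounds
\begin{equation}\label{fbounds}
w_J(x)\ge c\,x^{2a-1}\max\big(e^{-2x^2},e^{-3\sqrt Jx}\big),\qquad
\bE e^{bX_0}\le2^ae^{b^2}\quad(0\le b\le\sqrt J/2).
\end{equation}
The Gaussian lower bound comes from the event $1/2\le\xi_0\le2$. For the exponential one, write $w_J=c_Jx^{2a-1}\bE e^{-y^2/\Gamma'}$, where $y=x\sqrt{J/2}$ and $\Gamma'$ is standard Gamma with shape $J/2-a\ge\eta_0$. Then restrict to $\Gamma'\ge y$. The last bound follows from $2bX_0\le\Lambda V_0+b^2\xi_0$. Similarly $\sqrt{2J}X_0\le\Lambda V_0+J\xi_0/2$, so $\bE e^{bX_0}<\infty$ for all $b<\sqrt{2J}$.

\subsection{High frequencies of the logarithm}
As in Bernstein's classical work on $|x|$, we compare polynomials with band-limited functions. Let $(\cdot,\cdot)_*$ and $\|\cdot\|_*$ refer to $L^2((0,\infty),x^{2a-1}dx)$. Let
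\[
\calB(z)=\int_0^1\cos(zt)(1-t^2)^{a-3/2}dt\Big/\int_0^1(1-t^2)^{a-3/2}dt
\]
be the normalized Bessel function of order $a-1$. The Hankel transform $g\mapsto\int_0^\infty g(\omega)\calB(\omega x)\omega^{2a-1}d\omega$ is $2^{a-1}\Gamma(a)$ times a unitary involution of this space. Therefore
\begin{equation}\label{Omega}
\Omega(x)=-2\int_1^\infty\calB(\omega x)\frac{d\omega}\omega\qquad\text{verifies}\qquad\|\Omega\|_*^2=\frac{4^a\Gamma(a)^2}{2a}.
\end{equation}
Differentiation in $x$ shows that, for each $L>0$,
\begin{equation}\label{split}
\log x^2=\Omega(Lx)+\text{const}+2\int_0^L\big(1-\calB(\omega x)\big)\frac{d\omega}\omega .
\end{equation}
The first lemma says that polynomials reproduce low frequencies.

\begin{mylem}\label{low}
Let $b,L>0$, $n\ge1$, and $\calE(n,b,L)=\exp(\pi L/b-ne^{-\pi L/b})$. For $|\omega|\le L$ there are polynomials $P_\omega$ of degree at most $n$, continuous in $\omega$, such that
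\[
|e^{i\omega x}-P_\omega(x)|\le\min\Big(1,\frac{\pi|\omega|}{2b}\Big)\,\calE(n,b,L)\,e^{b|x|/2}\qquad\text{for all }x\in\bR .
\]
\end{mylem}

\begin{proof}
On the unit disc, $|\mathrm{Re}\arctan t|<\pi/4$. So the Taylor coefficients in $t$ of $\exp(\frac{2bx}\pi\arctan t)$ are bounded by $e^{b|x|/2}$. The $k$-th one is a polynomial in $x$ of degree at most $k$. At $t=i\tanh(\pi\omega/2b)$ the series equals $e^{i\omega x}$. Truncating it at order $n$ leaves at most $e^{b|x|/2}|t|^{n+1}/(1-|t|)$, and $1-|t|\ge e^{-\pi L/b}$.
\end{proof}

The second lemma says that polynomials are almost orthogonal to high frequencies. Fix a nonzero $\zeta\in C_c^\infty(1,\infty)$ with $0\le\zeta\le1$. Set
\[
\Omega_\zeta(x)=-2\int\calB(\omega x)\zeta(\omega)\frac{d\omega}\omega,\qquad
\calT_L(f)=\frac{L^{2a}}2\int_\bR f(x)\,\Omega_\zeta(Lx)\,e^{-x^2}|x|^{2a-1}dx .
\]
The function $\Omega_\zeta$ is even and rapidly decreasing. By Hankel inversion,
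\begin{equation}\label{orth}
\int_0^\infty\Omega_\zeta(x)\calB(\omega x)x^{2a-1}dx=0\qquad(0\le\omega\le1).
\end{equation}
Substitute $y=Lx$, and use \eqref{orth} and \eqref{split} with $L=1$. This gives
\begin{equation}\label{Tlog}
\lim_{L\to\infty}\calT_L(\log x^2)=(\Omega,\Omega_\zeta)_*>0 .
\end{equation}

\begin{mylem}\label{high}
Let $b\ge1$, $1\le\sigma\le2d$ and $L\ge L_0=\frac b\pi\log(6d/\sigma)$. Let $w\ge0$ be a weight on $(0,\infty)$ with $w(x)\ge c'x^{2a-1}e^{-bx}$ for $x\le16d/b$. Then every even polynomial $P$ of degree at most $2d$ verifies
\[
|\calT_L(P)|\le C(a,\zeta,c')\,(db)^{a+1}\exp\Big(\sigma+\frac{b^2}{16}-\frac{(L-L_0)^2}4\Big)\,\|P\|_{L^2(w)} .
\]
\end{mylem}

\begin{proof}
Put $n=2d$ and $y=2bx/\pi$. The Meixner--Pollaczek polynomials are defined by
\begin{equation}\label{MP}
\sum_kp_k(x)t^k=(1+t^2)^{-1/2}e^{y\arctan t}.
\end{equation}
They are orthonormal for the probability measure $\mu_b(dx)=b\,dx/(\pi\cosh bx)$ \cite[Lemma 6]{BK}. Differentiating \eqref{MP} in $t$ gives $yp_k=(k+1)p_{k+1}+kp_{k-1}$, so $\|yP\|_{L^2(\mu_b)}\le(2n+1)\|P\|_{L^2(\mu_b)}$. Hence the set $|x|>16d/b$ carries at most a quarter of the mass of $P^2\mu_b$. Parseval's identity on the circle $|t|=e^{-1/n}$ gives $\sum_{k\le n}p_k(x)^2\le Cne^{b|x|}$. Hence the set $|x|<c/(db)$ also carries at most a quarter. Therefore
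\begin{equation}\label{compare}
\|P\|^2_{L^2(\mu_b)}\le Cb\int_{c/(db)}^{16d/b}P^2e^{-bx}dx\le C(db)^{2a}\|P\|_{L^2(w)}^2 .
\end{equation}

Let $\hat g$ be the Fourier transform of $\Omega_\zeta(x)|x|^{2a-1}$. It is even, bounded and continuous. By \eqref{orth}, $\int_0^1\hat g(\omega t)(1-t^2)^{a-3/2}dt=0$ for $0\le\omega\le1$. Uniqueness for Abel's integral equation gives $\hat g=0$ on $[-1,1]$. So for complex $z$,
\[
\calT_L(e^{izx})=\frac1{4\sqrt\pi}\int_{|\omega|\ge L}\hat g(\omega/L)\,e^{-(\omega-z)^2/4}d\omega .
\]
Take $iz=\frac{2b}\pi\arctan t$ with $|t|=r=e^{-\sigma/n}$. Then $|\mathrm{Im}\,z|\le b/2$ and $|\mathrm{Re}\,z|\le\frac b\pi\log\frac{1+r}{1-r}\le L_0$. Hence $|\calT_L(e^{izx})|\le Ce^{b^2/16-(L-L_0)^2/4}$. Apply $\calT_L$ to \eqref{MP} and use Parseval's identity on this circle:
\[
\Big(\sum_{k\le n}\calT_L(p_k)^2\Big)^{1/2}\le C\sqrt n\;e^{\sigma+b^2/16-(L-L_0)^2/4}.
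\]
Expanding $P$ in the $p_k$ and using \eqref{compare} concludes the proof.
\end{proof}

\subsection{Approximation with a single observation}
By \eqref{f} and \eqref{Omega},
\begin{equation}\label{CaJ}
C_{a,J}:=c_J\|\Omega\|_*^2\Big(\frac{\pi^2}{2J}\Big)^a=\frac{\pi^{2a}\,\Gamma(a)\,\Gamma(J/2-a)}{a\,\Gamma(J/2)} .
\end{equation}

\begin{mypro}\label{single}
(i) There is $d_0$ such that $cD^{-a}\le\ell^0(d,J)\le CD^{-a}$ for all $d\ge d_0$ and $J>2a$.

(ii) For fixed $J$, $\limsup_{d}\,(\log d)^{2a}\ell^0(d,J)\le C_{a,J}$.

(iii) Let $w\ge c'x^{2a-1}e^{-bx}$ on $(0,\infty)$, with $c'>0$ and $b\ge1$. Assume $\liminf_{x\to0}x^{1-2a}w(x)\ge c''>0$. Then for any even polynomials $P_d$ of degree at most $2d$,
\[
\liminf_{d\to\infty}\Big(\frac b\pi\log d\Big)^{2a}\int_0^\infty(\log x^2-P_d)^2\,w\,dx\ge c''\|\Omega\|_*^2 .
\]
\end{mypro}

\begin{proof}
\emph{Upper bounds.} In \eqref{split}, $\calB(\omega x)$ is an average of cosines with frequencies at most $\omega$. Replace each cosine by the real even part of the polynomial of Lemma \ref{low}. With \eqref{f}, this gives
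\[
\sqrt{\ell^0}\le\sqrt{c_J}\,\|\Omega\|_*L^{-a}+\frac{\pi L}b\,\calE(2d,b,L)\,(\bE e^{bX_0})^{1/2}.
\]
For (i), take $b=b_0/2$ and $L=\sqrt D/(4\pi)$. Then $e^{\pi L/b}=\sqrt{ed}/b_0$, so $\calE\le\sqrt{ed}\exp(-2b_0\sqrt{d/e})$. By \eqref{fbounds}, the last term is at most $Ce^{-\sqrt d}\le CD^{-a/2}$. For (ii), take $b<\sqrt{2J}$ and $L=(1-\alpha)\frac b\pi\log d$. The last term decays faster than any power of $d$. Then let $\alpha\downarrow0$ and $b\uparrow\sqrt{2J}$.

\emph{Lower bounds.} In (i) we take $w=w_J$. In (iii) we may replace $w$ by $\min(w,c''x^{2a-1}e^{-bx})$. Let $P$ be the best even approximation of $\log x^2$ in $L^2(w)$, so that $\|P\|_{L^2(w)}$ is bounded. By the Cauchy--Schwarz inequality,
\begin{equation}\label{CS}
|\calT_L(\log x^2)-\calT_L(P)|^2\le L^{2a}\,\|\log x^2-P\|^2_{L^2(w)}\int_0^\infty\Omega_\zeta(y)^2\,\tilde w(y/L)\,y^{2a-1}dy,
\end{equation}
where $\tilde w(x)=x^{2a-1}e^{-2x^2}/w(x)$. In both cases $\tilde w$ is bounded.

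For (i), take $b=6b_0$, $\sigma=b_0^2$ and $L=10\sqrt D$. The hypothesis of Lemma \ref{high} follows from \eqref{fbounds}, using the Gaussian bound if $d\le J$ and the exponential bound if $d>J$. We have $L_0\le4\sqrt D$, $\sigma+b^2/16\le4D$ and $\log(db)\le C\sqrt D$. Hence $|\calT_L(P)|\le Ce^{-D}$, and \eqref{Tlog} and \eqref{CS} give the claim.

For (iii), take $\sigma=1$ and $L=(1+\alpha)\frac b\pi\log d$. Then $(L-L_0)^2$ has order $\log^2d$, so $\calT_L(P)\to0$. The integral in \eqref{CS} tends to $\|\Omega_\zeta\|_*^2/c''$. The lower limit in (iii) is thus at least
\[
(1+\alpha)^{-2a}\,c''\,(\Omega,\Omega_\zeta)_*^2/\|\Omega_\zeta\|_*^2 .
\]
Let $\alpha\downarrow0$ and $\zeta\uparrow1$ on $(1,\infty)$, so that $\|\Omega_\zeta-\Omega\|_*\to0$.
\end{proof}

\subsection{Approximation with arbitrary lags}

\begin{mypro}\label{lags}
One has $c\,\ell^0\le\ell\le C\ell^0$ for all $d$ and $J>2a$. For fixed $J$, $(\log d)^{2a}\ell(d,J)\to C_{a,J}$.
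\end{mypro}

\begin{proof}
\emph{Upper bounds.} Let $r_d(W_0)$ be the optimal residual for $\ell^0$. Let $\varphi_n$ be the normalized eigenfunctions of $\calL$. Expanding the lagged covariances gives
\[
\ell\le\lr{r_d}^2=\ell^0+2\sum_{n\ge1}\frac{\nu^n}{1-\nu^n}\,\big(\bE[r_d(W_0)\varphi_n(V_0)]\big)^2\le C\ell^0 .
\]
Fix $J$. Since $X_0$ has an exponential moment, polynomials in $W_0$ are dense in $L^2(\sigma(W_0))$. So the unit vectors $r_d/\sqrt{\ell^0}$ tend weakly to $0$, and the series is $o(\ell^0)$. Proposition \ref{single}(ii) gives the upper limit $C_{a,J}$.

\emph{Reduction to one block.} Fix $K\ge1$ and let $\calM=\sigma(M_{iK},\,i\in\mathbb Z)$. The blocks $\mathbf W_i=(W_{iK+1},\dots,W_{iK+K})$ are independent given $\calM$. For a polynomial $f$ of degree at most $d$, put $U=\sum_{k=1}^N(\log W_k-f^{(k)})$. The variables
\[
U_i=\bE[U|\calM,\mathbf W_i]-\bE[U|\calM]
\]
are orthogonal projections of $U$ on mutually orthogonal spaces, so $\var U\ge\sum_i\bE U_i^2$. For each block contained in $[1,N]$, $U_i$ is the sum of the logarithms in that block, minus a polynomial in $\mathbf W_i$ of degree at most $d$ with $\calM$-measurable coefficients. Let $p_{mm'}$ be the density of $(X_1,\dots,X_K)$ on the event $\{M_0=m,M_K=m'\}$, not normalized. Letting $N\to\infty$, we get
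\begin{equation}\label{block}
\ell\ge\frac1K\sum_{m,m'}\ \inf_P\int\Big(\sum_{k=1}^K\log x_k^2-P(x)\Big)^2p_{mm'}(x)\,dx ,
\end{equation}
where $P$ is even and of degree at most $2d$ in each variable.

Take $K=1$ and keep only $m=m'=0$. By \eqref{joint} this event has probability $(\Lambda/\beta)^a$. Conditionally on it, $W_1$ has the law of $(\Lambda/\beta)W_0$. The approximation problem is scale invariant, so $\ell\ge(\Lambda/\beta)^a\ell^0$.

\emph{The exact constant.} Fix $J,K,m,m'$, an index $2\le k\le K-1$, and the coordinates $x'=(x_l)_{l\ne k}$. Constants may now depend on all of these. We bound $p_{mm'}$ from below as a function of $x_k$.

For small $x_k$, keep only the event $M_{k-1}=M_k=0$. Given this event, $X_k$ is independent of $(M_0,M_K,(X_l)_{l\ne k})$. The latter has a positive conditional density $q_k(m,m',x')$, of total mass one. Hence
\begin{equation}\label{near}
p_{mm'}(x)\ge q_k(m,m',x')\,\frac{2x_k^{2a-1}}{\Gamma(a)}\,\bE\big[\xi_0^{-a}e^{-\beta x_k^2/(\Lambda\xi_0)}\big].
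\end{equation}
The right side is equivalent to $c_J\,q_k\,x_k^{2a-1}$ as $x_k\to0$.

For large $x_k$, condition on $V_k=v$. Then $V_l$ has mean $\nu^{|l-k|}v+O(1)$ and variance $O(v)$. So for $v\ge v_0$, with probability at least $1/2$, each $V_l$ in the block lies within a factor $2$ of $\nu^{|l-k|}v$. Given the volatilities in the block, $M_0$ and $M_K$ are Poisson with means $\lambda\nu V_1$ and $\lambda\nu V_K$. Also $X_l$ has density proportional to $x^{J-1}V_l^{-J/2}e^{-Jx^2/(2\Lambda V_l)}$. With $\alpha_k=2(\nu^k+\nu^{K+1-k})/(1-\nu)$, we obtain for large $x_k$
\begin{equation}\label{far}
p_{mm'}(x)\ge c\int_{v_0}^\infty v^{-C}\exp\Big(-(1+\alpha_k)\Lambda v-\frac{Jx_k^2}{2\Lambda v}\Big)dv
\ge c\,x_k^{-C}e^{-x_k\sqrt{2J(1+\alpha_k)}} .
\end{equation}
The last step restricts the integral to a unit interval at the maximum of the exponent.

Insert the partition of unity $\chi_k(x)=x_k^{-1}/\sum_lx_l^{-1}$ in \eqref{block}. By \eqref{near} and \eqref{far}, the weight $x_k\mapsto\chi_k(x)p_{mm'}(x)$ satisfies the hypotheses of Proposition \ref{single}(iii), with $c''=c_Jq_k$ and any $b>\sqrt{2J(1+\alpha_k)}$. Choose minimizers in \eqref{block}, integrate the $k$-th term first in $x_k$, and apply Fatou's lemma in $(m,m',x')$. This gives
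\[
\liminf_{d\to\infty}\,(\log d)^{2a}\ell(d,J)\ge\frac{C_{a,J}}K\sum_{k=2}^{K-1}(1+\alpha_k)^{-a}.
\]
The right side tends to $C_{a,J}$ as $K\to\infty$.
\end{proof}

\section{Information lost by moments based estimators}\label{secmain}

\begin{mytho}\label{main}
Assume $a>1$, and consider the sparse regime with step $\Delta$ and partition size $J>2a$. Let $\calI$ be the Fisher information per observation of the limit sequence \eqref{W}.

(i) For $d\ge2$, every moment estimator of degree $d$, with any finite set of lags, has asymptotic covariance $\Sigma\succeq\calI_d^{-1}$. For each $\btheta$, the matrix $\calI_d^{-1}$ is a limit of such covariances.

(ii) There are positive constants $c,C,\eta,d_0$, depending only on $\btheta$ and $\Delta$, such that for all $d\ge d_0$ and $J>2a$,
\[
\big\|\calI-\calI_d-\ell(d,J)\,\nabla a\,\nabla a^\top\big\|\le CD^{-a-\eta},\qquad cD^{-a}\le\ell(d,J)\le CD^{-a},
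\]
where $D=d$ for $d\le J$ and $D=J\log^2(ed/J)$ for $d\ge J$.

(iii) For fixed $J>2a$,
\[
\lim_{d\to\infty}(\log d)^{2a}\,(\calI-\calI_d)
=\frac{\pi^{2a}\,\Gamma(a)\,\Gamma(J/2-a)}{a\,\Gamma(J/2)}\;\nabla a\,\nabla a^\top,
\qquad \nabla a=a\Big(\frac1\kappa,\frac1\theta,-\frac2\gamma\Big)^\top .
\]
\end{mytho}

\begin{proof}
Part (i) is Proposition \ref{info}. The matrix $\calI-\calI_d$ is the Gram matrix of $s-s_d$. By \eqref{score}, $s-s_d=\nabla a\;r+r'$, where $r$ and $r'$ are the residuals of $\log W_0$ and $\phi$ after projection on $\calP_d$. By Propositions \ref{single}(i) and \ref{lags}, $\lr r^2=\ell$ has exact order $D^{-a}$. By Proposition \ref{regular}, $\lr{r'}\le CD^{-a/2-\eta}$. Expanding the Gram matrix proves (ii). Part (iii) follows from (ii), Proposition \ref{lags} and \eqref{CaJ}.
\end{proof}

\noindent\textbf{Remark.} The limit in (iii) does not depend on $\Delta$. It has rank one: to leading order, the only information lost is about the Feller ratio.

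\section{Joint choice of the degree $d$ and the partition size $J$}\label{secchoice}

We stay in the setting of Theorem \ref{main} and consider estimation of $a$. The Cram\'er--Rao bound of the limit sequence is $\sigma^2=\nabla a^\top\calI^{-1}\nabla a$. The infimum of the asymptotic variances at degree $d$ is $\sigma_d^2=\nabla a^\top\calI_d^{-1}\nabla a$. By Proposition \ref{info} and Theorem \ref{main}(ii), $c\le\sigma^2\le C$ and
\[
\sigma_d^2-\sigma^2=\sigma^4\,\ell(d,J)\,(1+o(1))\qquad\text{as }d\to\infty,\text{ uniformly in }J>2a .
\]
Let $d(\tau)$ be the least degree for which $\sigma_d^2\le\sigma^2+\tau$. As $\tau\to0$, it follows that
\begin{align*}
\log d(\tau)&\sim\big(C_{a,J}\,\sigma^4/\tau\big)^{1/(2a)} &&\text{if $J$ is fixed},\\
d(\tau)&\asymp\tau^{-1/a} &&\text{if }J\ge\tau^{-1/a}.
\end{align*}
Moreover, the excess variance has order $d^{-a}$ exactly when $d/J$ stays bounded. So higher moments pay off at a polynomial rate only while the degree is at most of the order of the number of returns per window.

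\section{Conclusions}\label{conc}

Under the Feller condition $a>1$, we have determined how far the estimators of \cite{ART} can be improved by adding polynomial moments and lags. With dense sub-sampling, the optimal covariance is explicit, and no finite degree matches maximum likelihood on true volatilities for $\kappa$. With sparse sub-sampling and $J>2a$, the lost information has order $D^{-a}$. For fixed $J$ it decays like $(\log d)^{-2a}$, with an explicit constant.

These results concern asymptotic covariances: the limits in $\eps$ and $N$ are taken first, with $d$ and the lags fixed. We have not treated windows of fixed length, nor partition sizes $J\le2a$, for which the singularity of the score is different. When $J$ grows with $d$, we have found the order of the loss but not its constant.

\appendix
\section{The regular part of the score and Proposition \ref{regular}}\label{app}

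We treat one component of \eqref{F}. By \eqref{philr} we may assume that $D$ is large. Choose $\alpha>0$ so small that $(1-4\alpha)(a+\eta_0)>a$, and set
\[
m=\lceil\log^2D\rceil,\quad K=2m+1,\quad A=K^2,\quad \delta=D^{-1+4\alpha},\quad L=D^{1/2-\alpha}.
\]
Call a quantity \emph{negligible} if it is $O(D^{-p})$ for every $p$, uniformly in $J$. Indices $k$ range over $[-m,m]$, and $G$ is the sum of $n_k+V_k$ over this range. Let $\calH$ be the collection of all the $(M_{k-1},M_k,M_k^*,\xi_k)$. Let $\bE_t$ be the conditional expectation given $\log W_k=t_k$ for all $k$, as defined by Bayes' formula. Put
\[
F_A=F\,1_{|F|\le A},\qquad \varphi(t)=\bE_t[F_A].
\]
Since $\bE e^{c|F|}\le C$, the norm $\|\phi_m-\varphi(\log W)\|_2$ is negligible. So is $\lr{\phi-\phi_m}$, by \eqref{philr}.

\paragraph{Step 1: derivatives of $\varphi$.}
Let $t\in[-A,\log2A]^K$. The density of $\log W$ at $t$ is $\bE\,p_K(t-\log\xi)$. Restrict to $1/2\le\xi_k\le2$ and use the first bound in \eqref{dens}. This density is then at least $e^{-CKA}$. The right side of the second bound in \eqref{dens} is at most $C^K$. Hence
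\begin{equation}\label{post}
\bE_t\,e^{c_1G}\le e^{CKA}.
\end{equation}
By \eqref{joint}, the joint density of $(\calH,\log W)$ depends on $t$ only through the factor $\prod_kV_k^{a+n_k}e^{-(\beta+1)V_k}$, where $V_k=e^{t_k}/\xi_k$. Since $F_A$ is a function of $\calH$,
\[
\varphi(t+z)=\frac{\bE_t[F_Ae^\Psi]}{\bE_t[e^\Psi]},\qquad \Psi=\sum_k\big[n_kz_k-(\beta+1)V_k(e^{z_k}-1)\big].
\]
For complex $z$ with $\max|z_k|\le1$, we have $|\Psi|\le CG\max|z_k|$. If $\max|z_k|\le c/(KA)$, then \eqref{post} and Jensen's inequality give $\bE_te^{|\Psi|}\le3/2$, and hence $|\bE_te^\Psi|\ge1/2$. So $\varphi$ is holomorphic and bounded by $3A$ on this polydisc. By Cauchy's estimates, its partial derivatives of order $r$ at $t$ are at most $C_rA(KA)^r$.

\paragraph{Step 2: small observations.}
Fix $k$. Let $P_w$ be the conditional law of $(\calH,(W_l)_{l\ne k})$ given $W_k=w$. We claim that
\begin{equation}\label{TV}
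\|P_w-P_{w'}\|_{TV}\le C\delta^{\eta_0}\qquad(0<w,w'\le\delta).
\end{equation}
By the Markov property, it suffices to compare the laws of $(\xi_k,M_{k-1},M_k,M_k^*)$. Under $P_w$ this law is proportional to the measure $\xi^{-a}e^{-\Lambda w/\xi}P(\xi_k\in d\xi)$, times three Poisson laws with means at most $Cw/\xi$. Compare it with the same expression at $w=0$, whose mass is at least $1$. By \eqref{negmom}, the total variation distance is at most
\[
C\,\bE[\xi_0^{-a}\min(1,w/\xi_0)]\le Cw^{\eta_0}.
\]
This proves \eqref{TV}.

Let $\varphi_w$ be $\varphi$ with $t_k=\log w$, viewed as a function of the other observations. It is the conditional expectation of $F_A$ under $P_w$. Let $\varsigma$ be the sign of $\varphi_w-\varphi_{w'}$. Then
\begin{equation}\label{holder}
\int|\varphi_w-\varphi_{w'}|\,dP_w=\int\varsigma\,(F_A-\varphi_{w'})\,d(P_w-P_{w'})\le CA\delta^{\eta_0}.
\end{equation}
Given all the $M_l$, the $V_k$ are independent Gamma variables with rate $\beta$ and shape at least $a$. By \eqref{negmom}, for $k\ne l$,
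\begin{equation}\label{small}
P(W_k\le\delta)\le C\delta^a,\qquad P(W_k\le\delta,\,W_l\le\delta)\le C\delta^{2a}.
\end{equation}

Let $\chi$ be smooth and even, with $\chi(y)=y^2$ for $|y|\ge1$ and $1/2\le\chi\le1$ on $[-1,1]$. Let $\tilde\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define on $\bR^K$
\[
g(x)=\varphi\Big(\big(\log[\delta\,\chi(x_k/\sqrt\delta)]\big)_k\Big)\prod_k\tilde\chi(x_k^2/A).
\]
This function is even in each variable. By Step 1, its partial derivatives of order $r$ are at most $C_rA(KA/\sqrt\delta)^r$.

We have $g(\sqrt W)=\varphi(\log W)$ when all $W_k$ lie in $[\delta,A]$. By \eqref{fbounds}, the probability that some $W_k$ exceeds $A$ is negligible. When exactly one $W_k$ is below $\delta$ we use \eqref{holder}, and when at least two are, we use $|g|,|\varphi|\le A$. With \eqref{small}, this yields
\begin{equation}\label{step2}
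\|g(\sqrt W)-\varphi(\log W)\|_2^2\le CA^2K^2\delta^{a+\eta_0}.
\end{equation}

\paragraph{Step 3: band-limited approximation.}
We use a Jackson operator whose norm does not depend on $K$. Fix an integer $r>\max(2,a/\alpha)$. Let $U\in\bR^K$ have independent coordinates with density proportional to $(\sin(y/2r)/y)^{2r}$. This density has a finite moment of order $r$, and its Fourier transform is supported in $[-1,1]$. Set
\[
g_1(x)=\sum_{i=1}^r(-1)^{i+1}\binom ri\,\bE\,g(x+iU/L).
\]
Up to sign, $g-g_1$ is the mean of an $r$-th order difference of $g$ with step $U/L$. Since $L\sqrt\delta=D^\alpha$,
\begin{equation}\label{step3}
\sup|g-g_1|\le C_rA\,(K^2AD^{-\alpha})^r\le CD^{-a}.
\end{equation}
The Fourier transform of $g_1$ is supported in $[-L,L]^K$. Its integral in absolute value is at most $2^rA(CL\sqrt A)^K\le e^{K^2}$.

\paragraph{Step 4: polynomial approximation.}
In the Fourier inversion formula for $g_1$, replace each $e^{i\omega_kx_k}$ by the polynomial of Lemma \ref{low}, with $n=\lfloor2d/K\rfloor$ and $b=b_0/K^2$. Take the real part and average over the signs of the $x_k$. The result is even in each variable and has total degree at most $2d$. At $x=\sqrt W$ it is therefore a polynomial $f$ of total degree at most $d$ in the $W_k$.

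For large $D$,
\[
\pi L/b=\pi K^2D^{-\alpha}\log(ed/b_0^2)\le\tfrac12\log(ed/b_0^2),
\]
so $\calE(n,b,L)\le\sqrt{ed}\,\exp(-b_0\sqrt d/K)\le1$. Replace the $K$ factors one at a time, then use H\"older's inequality and \eqref{fbounds}. This gives
\[
\|g_1(\sqrt W)-f\|_2\le e^{K^2}K2^K\,\calE\,\big(\bE e^{bK\sqrt{W_0}}\big)^{1/2}
\le C\sqrt d\,\exp\Big(2K^2+\frac{b_0^2}{\Lambda K^2}-\frac{b_0\sqrt d}K\Big).
\]
Since $1\le b_0\le\sqrt d$, $K\to\infty$, $K\le C\log^2d$ and $D\le2d$, this is negligible.

Combining this bound with \eqref{step2}, \eqref{step3} and \eqref{local}, we obtain
\[
\lr{\phi-f}^2\le CK^3A^2D^{-(1-4\alpha)(a+\eta_0)}+CKD^{-2a}\le CD^{-a-2\eta}
\]
for some $\eta>0$. This proves Proposition \ref{regular}. \hfill$\square$

\end{document}
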